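# A SHORT CONVERGENCE PROOF FOR Q-LEARNING ALGORITHMS WITH AVERAGE COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof that the relative value iteration (RVI) and stochastic shortest path (SSP) Q-learning algorithms of Abounadi, Bertsekas, and Borkar converge almost surely, in both synchronous and asynchronous form. A damped RVI step, offset included, is a strict contraction in an explicit norm. A short block of iterations equals one such step, up to a relative error of second order. The resulting scalar inequality gives boundedness and convergence together, without differential equations or any theorem of stochastic approximation. Fewer conditions on the offset are needed than in the original analysis. In the asynchronous case we take the stepsizes to be eventually nonincreasing, and we show that the original statements are false if this condition is simply left out.

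**Key words.** Q-learning, average cost, relative value iteration, contraction mappings, coupling, asynchronous algorithms

**AMS subject classifications.** 93E20, 62L20, 90C40

## 1. Introduction.

Q-learning solves the dynamic programming equation of a Markov decision process from simulated transitions. For the average cost criterion, the first convergence theorems are due to Abounadi, Bertsekas, and Borkar [1], who introduced RVI and SSP Q-learning. The hardest case is asynchronous RVI Q-learning. Its mean update need not be nonexpansive in the max-norm. Nor does the span seminorm remove the offset, since the components are updated at different times and with different stepsizes.

The proof in [1] has several layers. Stability of a limiting ODE is deduced, by comparison with a second ODE, from a theorem of Borkar and Soumyanath [8]. Boundedness of the iterates comes from a third, scaled ODE and the criterion of Borkar and Meyn [7]. Borkar's asynchronous theory [6] then gives convergence, and the SSP algorithm also needs his two-time-scale theory [5]. Yu, Wan, and Sutton [17] observe that the asynchronous boundedness criterion is stated in [7] without an explicit proof. Proofs are given in [17] and, for more restricted noise, by Bhatnagar [4]. Wan, Yu, and Sutton [16] extend this route to weakly communicating problems. Bravo and Cominetti [9] and Kar et al. [11] analyze RVI Q-learning as a nonexpansive fixed point iteration, but their reduction requires synchronous updates.

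We replace these layers by a contraction estimate (Lemma 3.2) and a calculation over blocks of iterations (Lemmas 3.3 and 3.4). The only outside results needed are the solvability of the dynamic programming equation, Banach's fixed point theorem, and the convergence of $L^2$-bounded martingales. Two observations make this possible. First, the contraction holds in a norm, rather than a seminorm, so it also absorbs the errors caused by the offset. Second, once the iterate is frozen over a block, the randomness enters only through weighted counts of transitions. These can be estimated without knowing that the iterates are bounded.

Both ingredients have antecedents. The closest to Lemma 3.2 is a theorem of Chen, Chen, Si, and Wang [10]. Under the same assumption on the chain, they show that the Bellman operator of a lazy version of the process contracts a seminorm defined by a supremum over policies, and they use this to analyze a modified algorithm. Damping in RVI goes back to Schweitzer [14]. Our weights are those of Tseng [15] for shortest path problems, applied here to two copies of the chain by a standard coupling argument.

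Treating a block of iterations as one step is a device of Bertsekas and Tsitsiklis [3, Proposition 4.8], developed for contractions by Qian et al. [13]. Blocks are also used in [11]. Measuring errors relative to the size of the iterate is the idea behind [7], and the fact that the local clocks run at a common rate is due to Borkar [6].

Section 2 fixes the algorithms and hypotheses. Sections 3 and 4 prove convergence of RVI and SSP Q-learning, respectively, and section 5 comments on the scope of the method. The Appendix, on which the proofs do not depend, contains the counterexamples for nonmonotone stepsizes.

## 2. Average cost Q-learning algorithms.

### 2.1. Preliminaries.

Let $S$ be a set of $d$ states, $A$ a set of $r$ actions, and $U=S\times A$. From the pair $u\in U$ the chain moves to state $j$ with probability $p(u,j)$, at cost $g(u,j)$. A stationary policy is a map $S\to A$. We use the unichain condition of [1] in the following form.

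**ASSUMPTION 2.1.** *There is a state $s$ that can be reached from every state under every stationary policy.*

Let $e\in R^U$ be the vector of ones, and define
$$(TQ)(u)=\sum_j p(u,j)\Big(g(u,j)+\min_a Q(j,a)\Big).$$
It is classical [12, Chap. 8] that the optimal average cost $\beta$ does not depend on the initial state, and that
$$Q=TQ-\beta e \tag{2.1}$$
has a solution, unique up to adding a multiple of $e$.

Both algorithms use deterministic stepsizes $\gamma(n)>0$ with
$$\sum_n\gamma(n)=\infty,\qquad \sum_n\gamma(n)^2<\infty. \tag{2.2}$$
In the asynchronous case, a random nonempty set $Y^n\subset U$ of components is updated at time $n$, and $\nu(n,u)=\sum_{m=0}^n I\{u\in Y^m\}$ counts the updates of $u$. The stepsize applied to $u$ at time $n$ is
$$\alpha_n(u)=\begin{cases}\gamma(n)&\text{(synchronous case)},\\ \gamma(\nu(n,u))\,I\{u\in Y^n\}&\text{(asynchronous case)}.\end{cases}$$
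The simulated next state $\xi^n_u$ has conditional law $p(u,\cdot)$, given the initial values, the samples drawn before time $n$, and $Y^0,\dots,Y^n$.

### 2.2. RVI Q-learning.

The algorithm is
$$Q^{n+1}(u)=Q^n(u)+\alpha_n(u)\Big(g(u,\xi^n_u)+\min_aQ^n(\xi^n_u,a)-f(Q^n)-Q^n(u)\Big). \tag{2.3}$$

**ASSUMPTION 2.2.** *The offset $f:R^U\to R$ is Lipschitz in the max-norm, with constant $L$, and $f(Q+ce)=f(Q)+c$ for all $c\in R$.*

Exactly one solution $Q^*$ of (2.1) then has $f(Q^*)=\beta$.

The next two assumptions are imposed only in the asynchronous case. Write
$$t(n)=\sum_{m=0}^n\gamma(m),\qquad N(n,x)=\min\Big\{m\ge n:\sum_{k=n}^m\gamma(k)\ge x\Big\},\qquad \sigma(n,x,u)=\sum_{m=\nu(n,u)}^{\nu(N(n,x),u)}\gamma(m).$$

**ASSUMPTION 2.3.** *The sequence $\gamma(n)$ is eventually nonincreasing. For each $x\in(0,1)$, we have $\sup_n\gamma(\lfloor xn\rfloor)/\gamma(n)<\infty$, and $t(\lfloor yn\rfloor)/t(n)\to1$ uniformly in $y\in[x,1]$.*

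**ASSUMPTION 2.4.** *For some $\Delta>0$ and all $u$, $\liminf_n\nu(n,u)/(n+1)\ge\Delta$ a.s. For all $x>0$ and $u,v\in U$, the ratio $\sigma(n,x,u)/\sigma(n,x,v)$ converges a.s. as $n\to\infty$.*

*Remark.* Eventual monotonicity is assumed in [17] and holds for all the examples in [1], but it is not listed among the hypotheses of [1]. The Appendix shows that both asynchronous algorithms can fail to converge without it.

### 2.3. SSP Q-learning.

Here the offset is a separate, slower iterate:
$$Q^{n+1}(u)=Q^n(u)+\alpha_n(u)\Big(g(u,\xi^n_u)+I\{\xi^n_u\ne s\}\min_aQ^n(\xi^n_u,a)-\lambda^n-Q^n(u)\Big), \tag{2.4a}$$
$$\lambda^{n+1}=\Gamma\Big(\lambda^n+b(n)\min_aQ^n(s,a)\Big). \tag{2.4b}$$
The map $\Gamma$ is the projection onto $[-K,K]$, where $K>|\beta|$. The stepsizes $b(n)>0$ satisfy $\sum_n b(n)=\infty$ and $b(n)=o(\gamma(n))$. The indicator multiplies only the continuation value, as in [1, (2.9a)]; a parenthesis is misplaced in [1, (2.8a)].

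## 3. Convergence of RVI Q-learning.

### 3.1. Contraction analysis.

We first sort the states into levels. Let $S_0=\{s\}$. Obtain $S_{k+1}$ from $S_k$ by adding each state from which every action leads into $S_k$ with positive probability. If $S_{k+1}=S_k\ne S$, some stationary policy never leaves $S\setminus S_k$, contrary to Assumption 2.1. Hence $S_{d-1}=S$. For $j\in S$ and $u\in U$, set
$$\ell(j)=\min\{k:j\in S_k\},\qquad \ell(u)=1+\min\{\ell(j):p(u,j)>0\}.$$
Then
$$1\le\ell(u)\le d,\qquad \ell(j,a)\le\ell(j)\quad\text{for } j\ne s,\ a\in A. \tag{3.1}$$
Let $\eta$ be the smallest positive transition probability, and put
$$\delta=\frac{\eta^2}{8r},\qquad w(k)=1-\delta^k,\qquad \rho=w(2d)<1.$$
The function $w$ is increasing, with $w(0)=0$ and $w<1$.

**LEMMA 3.1.** *Let $1\le k\le 2d$, and let $Z$ be a nonnegative integer random variable with $P(Z<k)\ge2\delta$. Then $E[w(Z)]\le\rho\,w(k)$.*

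*Proof.* We have $E[\delta^Z]\ge2\delta\cdot\delta^{k-1}$. Hence $E[w(Z)]\le1-2\delta^k\le w(k)^2\le\rho\,w(k)$. □

Let $D(u,v)=(\ell(u)+\ell(v))\,I\{u\ne v\}$. Fix $u_0\in U$, and for $x\in R^U$ define
$$|x|_*=\max_{u\ne v}\frac{|x(u)-x(v)|}{w(D(u,v))},\qquad \|x\|=|x(u_0)|+\theta\,|x|_*,\qquad \theta=\frac{2(1+L)}{1-\rho},$$
where an empty maximum is zero. Since $w<1$,
$$\|x-x(u_0)e\|_\infty\le|x|_*. \tag{3.2}$$
In particular, $\|\cdot\|$ is a norm.

**LEMMA 3.2.** *Let $H(Q)=TQ-f(Q)e-Q$. For $0\le\tau\le\frac12$, the map $Q\mapsto Q+\tau H(Q)$ has Lipschitz constant at most $1-(1-\rho)\tau$ in the norm $\|\cdot\|$.*

*Proof.* It suffices to take $\tau=\frac12$, since the other maps are convex combinations of this one and the identity. Fix $Q,Q'$, and let
$$x=Q-Q',\qquad z=x+\tfrac12\big(H(Q)-H(Q')\big).$$
The number $\min_aQ(j,a)-\min_aQ'(j,a)$ lies between $\min_ax(j,a)$ and $\max_ax(j,a)$. It therefore equals $\sum_a\pi_j(a)x(j,a)$ for some probability vector $\pi_j$.

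Define a random successor $u'$ of $u$ as follows. With probability $\frac12$, let $u'=u$. Otherwise draw $j$ from $p(u,\cdot)$, draw $a$ from $\pi_j$, and let $u'=(j,a)$. Then
$$z(u)=E[x(u')]-\tfrac12\big(f(Q)-f(Q')\big). \tag{3.3}$$

Let $u\ne v$ have independent successors $u',v'$. Then $D(u',v')<D(u,v)$ with probability at least $2\delta$, as the following two cases show.

(i) Suppose that one of the two levels exceeds $1$, say $\ell(u)>1$. Some $j\ne s$ has $p(u,j)\ge\eta$ and $\ell(j)=\ell(u)-1$. By (3.1), the event $\{\ell(u')<\ell(u),\ v'=v\}$ has probability at least $\eta/4\ge2\delta$.

(ii) Suppose that $\ell(u)=\ell(v)=1$. Then $p(u,s),p(v,s)\ge\eta$, so $u'=v'$ with probability at least $\frac14\eta^2\sum_a\pi_s(a)^2\ge\eta^2/(4r)=2\delta$.

By (3.3) and Lemma 3.1,
$$|z(u)-z(v)|\le E|x(u')-x(v')|\le|x|_*\,E[w(D(u',v'))]\le\rho\,|x|_*\,w(D(u,v)).$$
Thus $|z|_*\le\rho|x|_*$. Next, by (3.3), Assumption 2.2, and (3.2),
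$$\big|z(u_0)-\tfrac12x(u_0)\big|\le\big|E[x(u_0')]-x(u_0)\big|+\tfrac12\big|f(Q)-f(Q'+x(u_0)e)\big|\le(1+L)|x|_*.$$
Since $1+L=\theta(1-\rho)/2$, the two estimates give
$$\|z\|\le\tfrac12|x(u_0)|+\tfrac{1+\rho}2\,\theta\,|x|_*\le\tfrac{1+\rho}{2}\,\|x\|.\qquad\square$$

### 3.2. Boundedness and convergence.

The next lemma deals with both the noise and the asynchrony. It does not involve the iterates.

**LEMMA 3.3.** *For each $\epsilon>0$ there is a partition of the nonnegative integers into blocks $B_k=[n_k,n_{k+1})$, with $\sup_k\sum_{n\in B_k}\gamma(n)<\infty$, for which the following holds. Let $\tau_k(u)=\sum_{n\in B_k}\alpha_n(u)$, and let $\tau_k$ be the average of $\tau_k(u)$ over $u\in U$. Then, a.s.,*
$$0<\liminf_k\tau_k\le\limsup_k\tau_k<\epsilon, \tag{3.4}$$
$$\sum_{n\in B_k}\alpha_n(u)I\{\xi^n_u=j\}=\tau_k\,p(u,j)+o(1)\qquad\text{for all }u,j. \tag{3.5}$$

*Proof.* For an $x>0$ to be chosen, let $n_0=0$ and $n_{k+1}=N(n_k,x)+1$. Since $\gamma(n)\to0$, we have $\sum_{n\in B_k}\gamma(n)\to x$. We first establish (3.4) and
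$$\tau_k(u)=\tau_k+o(1). \tag{3.6}$$
In the synchronous case, both hold with $x=\epsilon/2$.

In the asynchronous case, $\Delta n/2\le\nu(n,u)\le n+1$ for large $n$. Assumption 2.3 then gives $t(\nu(n,u))/t(n)\to1$ and, for large $n$,
$$\gamma(n+1)\le\gamma(\nu(n,u))\le\gamma(\lfloor\Delta n/2\rfloor)\le C_0\gamma(n),$$
with $C_0$ deterministic. As each $Y^n$ is nonempty, all limit points of $\tau_k$ lie in $[x/(dr),\,C_0x]$. Choosing $x=\epsilon/(2C_0)$ gives (3.4).

By Assumption 2.4, the ratio of $\sigma(n_k,x,u)$ to its average over $U$ converges. Also $|\sigma(n_k,x,u)-\tau_k(u)|\le\gamma(\nu(n_k,u))\to0$. In view of (3.4), $\tau_k(u)/\tau_k$ therefore converges. Since $\sum_k\tau_k=\infty$, the ratio of partial sums
$$\frac{\sum_{i<k}\tau_i(u)}{\sum_{i<k}\tau_i}$$
has the same limit. Its numerator is $t(\nu(n_k-1,u))-\gamma(0)$, which is asymptotic to $t(n_k-1)$ for every $u$. Its denominator is the average of these numerators. So the limit is $1$, which proves (3.6).

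Finally, in both cases $\sum_n\alpha_n(u)^2\le\sum_n\gamma(n)^2$. Hence the partial sums of
$$\sum_n\alpha_n(u)\big(I\{\xi^n_u=j\}-p(u,j)\big)$$
form an $L^2$-bounded martingale, and the series converges a.s. Its sum over $B_k$ thus tends to zero. Together with (3.6), this gives (3.5). □

We now compare a block of iterations with a single damped step. The parameter $\lambda$ is included for use in section 4 and can be ignored for RVI Q-learning.

**LEMMA 3.4.** *Let $F_{u,j}:R^U\times R\to R$ be Lipschitz functions, and let $H_\lambda(Q)(u)=\sum_jp(u,j)F_{u,j}(Q,\lambda)$. Assume the following.*

(a) *There are a norm $\|\cdot\|$ and $\kappa\in(0,1)$ such that, for all $\lambda$ and all $\tau\in[0,\frac12]$, the map $Q\mapsto Q+\tau H_\lambda(Q)$ has Lipschitz constant at most $1-\kappa\tau$.*

(b) *There is a Lipschitz map $\lambda\mapsto Q_\lambda$ with $H_\lambda(Q_\lambda)=0$.*

*Suppose that $b(n)=o(\gamma(n))$ and that, for $n\ge1$,*
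$$Q^{n+1}(u)=Q^n(u)+\alpha_n(u)F_{u,\xi^n_u}(Q^n,\lambda^n),\qquad|\lambda^n|\le K,\qquad|\lambda^{n+1}-\lambda^n|\le b(n)\|Q^n\|_\infty.$$
*Then $Q^n-Q_{\lambda^n}\to0$ a.s.*

*Proof.* Fix $\epsilon\in(0,\frac12]$ and a sample path on which (3.4) and (3.5) hold. Below, $C$ and $C_1$ denote constants independent of $\epsilon$, $k$, and the path, and $C$ may change from line to line. Set
$$R_n=1+\|Q^n\|,\qquad y_n=\|Q^n-Q_{\lambda^n}\|.$$
Since $|\lambda^n|\le K$, we have $|F_{u,j}(Q^n,\lambda^n)|\le CR_n$ and $R_n\le C(1+y_n)$.

Take $k$ large, and write $m=n_k$, $m'=n_{k+1}$, and $\tau=\tau_k$. By (3.4), $\tau<\epsilon$, and any quantity that tends to zero with $k$ is eventually at most $\tau^2$ in absolute value. This applies to the errors in (3.5) and to $\sum_{n\in B_k}b(n)$.

A single iteration satisfies $\|Q^{n+1}-Q^n\|\le CR_n\sum_u\alpha_n(u)$, and $\sum_{n\in B_k}\sum_u\alpha_n(u)=dr\,\tau$. For $m\le n\le m'$, it follows first that $R_n\le \exp(C\tau)R_m\le CR_m$, and then that
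$$\|Q^n-Q^m\|\le C\tau R_m,\qquad|\lambda^n-\lambda^m|\le C\tau^2R_m. \tag{3.7}$$

Now sum the recursion over the block:
$$Q^{m'}(u)-Q^m(u)=\sum_j\sum_{n\in B_k}\alpha_n(u)I\{\xi^n_u=j\}\,F_{u,j}(Q^n,\lambda^n).$$
By (3.7), replacing $(Q^n,\lambda^n)$ by $(Q^m,\lambda^m)$ changes the right side by at most $C\tau^2R_m$. By (3.5), the coefficient of $F_{u,j}(Q^m,\lambda^m)$ is then within $\tau^2$ of $\tau p(u,j)$. Therefore
$$\big\|Q^{m'}-Q^m-\tau H_{\lambda^m}(Q^m)\big\|\le C\tau^2R_m. \tag{3.8}$$

By (a) and (b), the point $Q^m+\tau H_{\lambda^m}(Q^m)$ is within $(1-\kappa\tau)y_m$ of $Q_{\lambda^m}$. By (b) and (3.7), $\|Q_{\lambda^{m'}}-Q_{\lambda^m}\|\le C\tau^2R_m$. With (3.8), we obtain
$$y_{m'}\le(1-\kappa\tau)\,y_m+C_1\tau^2(1+y_m). \tag{3.9}$$

Suppose that $c:=2C_1\epsilon/\kappa\le1$. Then $C_1\tau^2\le c\kappa\tau/2$, and (3.9) yields
$$y_{m'}-c\le(1-\kappa\tau/2)(y_m-c).$$
Since $\liminf_k\tau_k>0$, we get $\limsup_ky_{n_k}\le c$. Inside the block, (3.7) gives $y_n\le y_m+C\epsilon(1+y_m)$. Hence $\limsup_ny_n\le C\epsilon$ a.s. Let $\epsilon\to0$ along a sequence. □

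**THEOREM 3.5.** *Let (2.2) and Assumptions 2.1 and 2.2 hold, together with Assumptions 2.3 and 2.4 in the asynchronous case. Then the RVI Q-learning iterates (2.3) satisfy $Q^n\to Q^*$ a.s. In particular, they are bounded and $f(Q^n)\to\beta$ a.s.*

*Proof.* Apply Lemma 3.4 with $\lambda^n=0$, $b(n)=0$, $Q_\lambda=Q^*$, and
$$F_{u,j}(Q,\lambda)=g(u,j)+\min_aQ(j,a)-f(Q)-Q(u).$$
Condition (a) is Lemma 3.2, and (b) follows from (2.1) and $f(Q^*)=\beta$. □

*Remark.* This is the conclusion of Theorem 3.5 and Lemmas 3.7 and 3.8 of [1] combined. It is obtained there under the further conditions that $f(e)=1$ and that either $f$ is homogeneous or, in the synchronous case, $|f(Q)|\le\|Q\|_\infty$.

## 4. Convergence of SSP Q-learning.

### 4.1. Contraction analysis.

Define
$$(T_0Q)(u)=\sum_jp(u,j)\Big(g(u,j)+I\{j\ne s\}\min_aQ(j,a)\Big),\qquad\|x\|_w=\max_u\frac{|x(u)|}{w(\ell(u))}.$$
The next two lemmas are known (see [15], [2], and [1]). We include their short proofs.

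**LEMMA 4.1.** *$T_0$ is a contraction of modulus $\rho$ in $\|\cdot\|_w$.*

*Proof.* Let $x=Q-Q'$. A state $j$ drawn from $p(u,\cdot)$ has $\ell(j)<\ell(u)$ with probability at least $\eta\ge2\delta$. By (3.1) and Lemma 3.1,
$$|(T_0Q-T_0Q')(u)|\le\sum_{j\ne s}p(u,j)\max_a|x(j,a)|\le\|x\|_w\sum_jp(u,j)\,w(\ell(j))\le\rho\,\|x\|_w\,w(\ell(u)).\qquad\square$$

Let $Q_\lambda$ be the unique fixed point of $Q\mapsto T_0Q-\lambda e$, and set $\psi(\lambda)=\min_aQ_\lambda(s,a)$. Let $Q^\circ$ be the solution of (2.1) with $\min_aQ^\circ(s,a)=0$.

**LEMMA 4.2.** *The maps $\lambda\mapsto Q_\lambda$ and $\psi$ are Lipschitz, $Q_\beta=Q^\circ$, and $\psi(\beta)=0$. Moreover, $\psi(\lambda)-\psi(\mu)\ge\mu-\lambda$ whenever $\lambda\le\mu$.*

*Proof.* The Lipschitz property follows from
$$\|Q_\lambda-Q_\mu\|_w\le\rho\,\|Q_\lambda-Q_\mu\|_w+|\lambda-\mu|\,\|e\|_w.$$
Since $T_0Q^\circ=TQ^\circ=Q^\circ+\beta e$, we have $Q_\beta=Q^\circ$, and so $\psi(\beta)=0$.

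For $\lambda\le\mu$, the order-preserving contraction $Q\mapsto T_0Q-\lambda e$ sends $Q_\mu$ to $Q_\mu+(\mu-\lambda)e\ge Q_\mu$. Its iterates from $Q_\mu$ therefore increase to $Q_\lambda$. Hence $Q_\lambda\ge Q_\mu+(\mu-\lambda)e$. □

### 4.2. Boundedness and convergence.

Lemma 3.4 handles the fast iteration. For the slow one we use the slope of $\psi$, as in [1].

**THEOREM 4.3.** *Let (2.2) and Assumption 2.1 hold, together with Assumptions 2.3 and 2.4 in the asynchronous case. Then the SSP Q-learning iterates (2.4) satisfy $(Q^n,\lambda^n)\to(Q^\circ,\beta)$ a.s.*

*Proof.* Apply Lemma 3.4 with
$$F_{u,j}(Q,\lambda)=g(u,j)+I\{j\ne s\}\min_aQ(j,a)-\lambda-Q(u),$$
so that $H_\lambda(Q)=T_0Q-\lambda e-Q$. Lemma 4.1 gives (a) with $\kappa=1-\rho$, Lemma 4.2 gives (b), and (2.4b) gives the conditions on $\lambda^n$. Thus $Q^n-Q_{\lambda^n}\to0$ a.s., and
$$\zeta_n:=\min_aQ^n(s,a)-\psi(\lambda^n)\to0.$$

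By Lemma 4.2, $\psi(\lambda^n)=-c_n(\lambda^n-\beta)$ for a bounded sequence $c_n\ge1$. The projection $\Gamma$ is nonexpansive and fixes $\beta$. Once $b(n)c_n\le1$, we therefore have
$$|\lambda^{n+1}-\beta|\le(1-b(n))\,|\lambda^n-\beta|+b(n)|\zeta_n|.$$
For any $\epsilon>0$ and all large $n$, this implies
$$|\lambda^{n+1}-\beta|-\epsilon\le(1-b(n))\big(|\lambda^n-\beta|-\epsilon\big).$$
Since $\sum_nb(n)=\infty$, it follows that $\lambda^n\to\beta$. Hence $Q^n\to Q_\beta=Q^\circ$. □

This is the conclusion of Theorems 4.5 and 4.6 of [1].

## 5. Conclusions.

Boundedness and convergence of both algorithms, in both modes, rest on the single inequality (3.9). Two directions lie outside the present argument.

(i) For weakly communicating problems, the RVI equation $H(Q)=0$ may have many solutions [16], so no strict contraction exists. That extension of [1], and the more general noise of [17], are not treated here.

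(ii) The constant $1-\rho$ is exponentially small in $d$. Useful rates of convergence would require better weights and a quantitative form of (3.5).

## Appendix.

We show that both asynchronous theorems fail if monotonicity is deleted from Assumption 2.3. The examples satisfy every hypothesis printed in [1] for the asynchronous algorithms. They share the same stepsizes and the same schedule on two components, labeled 1 and 2.

*Stepsizes.* For $k\ge1$ put
$$M_k=4^{k^2},\qquad W_k=\lfloor M_k/k\rfloor,\qquad h_k=\lfloor M_k/k^2\rfloor,\qquad a_k=k^5M_k,$$
$$I_k=[M_k,\,M_k+W_k),\qquad J_k=[M_k+3W_k,\,M_k+4W_k).$$
Fix a large $k_0$. Let $\gamma(n)=1$ for $n<4$ and $\gamma(n)=a_k/n^2$ on $[M_k,M_{k+1})$, except that $\gamma(n)=a_{k-1}/n^2$ on $J_k$ for $k\ge k_0$.

Then $\gamma(n)\le1$ and $\gamma(n)=O((\log n)^{5/2}/n)$. The sum of $\gamma$ over $[M_k,M_{k+1})$ is asymptotic to $k^5$, so $t(M_k)\sim k^6/6$. This gives (2.2) and the condition on $t$ in Assumption 2.3. For fixed $x\in(0,1)$, large $n$, and $m=\lfloor xn\rfloor$, we have $m^2\gamma(m)\le n^2\gamma(n)$. This gives the supremum condition.

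*Schedule.* Update both components at every step, apart from two phases for each $k\ge k_0$.

- In the $4W_k$ steps starting at $M_k/2$, update the components singly and alternately.
- In the middle $2h_k$ steps of $J_k$, update only component 1 for $h_k$ steps, and then only component 2 for $h_k$ steps.

Then $\nu(n,u)/n\to1$, and $n-\nu(n,u)\sim2W_k$ on $I_k\cup J_k$. Since $W_ka_{k-1}/M_k^2\to0$, we obtain
$$\sum_{n\in I_k}\alpha_n(u)\to0,\qquad\sum_{n\in J_k}\gamma(n)\to0,\qquad\gamma(\nu(n,u))\sim k^5/M_k\ \text{ on }J_k. \tag{A.1}$$

The two counters agree outside the phases. So $\sigma(n,x,1)$ and $\sigma(n,x,2)$ can differ only if an endpoint of the window $[n,N(n,x)]$ lies in a phase.

An endpoint in a phase of the first kind contributes at most one term to the difference, of order $a_{k-1}/M_k^2$. Because $N(n,x)-n\to\infty$, the number of terms of that order in each sum tends to infinity.

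An endpoint in a phase of the second kind contributes $O(k^3)$. By (A.1), for large $k$ the window is not contained in $J_k$. It therefore covers at least $W_k/3$ simultaneous updates in $J_k$, and each sum is at least $k^4/4$.

Thus the ratio of the two sums tends to $1$, and Assumption 2.4 holds.

*Failure of RVI Q-learning.* Take two states and one action. State 1 moves to state 2 at cost $0$. State 2 moves to state 1 at cost $1$ or stays at cost $-1$, each with probability $\frac12$. Let $f(Q)=3Q(2)-2Q(1)$, so that $\beta=0$ and $Q^*=0$. An update of component 1 alone multiplies $\phi=Q(1)-2Q(2)$ by $1+\alpha_n(1)$.

Let $n$ be the step just before the phase in $J_k$, with $k$ large, and suppose that $\|Q^n\|_\infty\le\frac12$. The two equally likely next values of $\phi$ differ by
$$2\alpha_n(2)\,|2+Q^n(1)-Q^n(2)|\ge2/M_k,$$
so one of them has absolute value at least $1/M_k$. By (A.1), the following $h_k$ steps multiply it by $\exp((1+o(1))k^3)$, which eventually exceeds $2M_k$. Then $|\phi|>2$, which forces $\|Q\|_\infty>\frac12$.

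Hence, given the history before $J_k$, the iterate has max-norm above $\frac12$ somewhere in $J_k$ with probability at least $\frac12$. By the conditional Borel–Cantelli lemma, $Q^n\not\to Q^*$ a.s.

*Failure of SSP Q-learning.* Take one state, two actions, zero costs, $K=1$, $Q^0=0$, and $\lambda^0=1$. Let $b(n)=3/W_k$ on $I_k$ for $k\ge k_0$, and $b(n)=2^{-n-4}$ otherwise. Then $b(n)=o(\gamma(n))$ and $\sum_n b(n)=\infty$. The update is
$$Q^{n+1}(u)=(1-\alpha_n(u))Q^n(u)-\alpha_n(u)\lambda^n,$$
so $\|Q^n\|_\infty\le1$ for all $n$.

Suppose that $\lambda=1$ at the end of $I_{k-1}$, or at time $0$ if $k=k_0$. Then $\lambda\ge\frac78$ until $I_k$ begins. Each component receives a total stepsize at least of order $k^5$ in this period, so for large $k_0$ both are at most $-\frac34$ when $I_k$ begins. By (A.1), they remain at most $-\frac23$ throughout $I_k$. Since $\sum_{n\in I_k}b(n)=3$, we have $\lambda=-1$ at the end of $I_k$. The same argument applies with the signs reversed. Thus $\lambda^n$ takes each of the values $\pm1$ infinitely often.
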